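\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Chevet and Gordon inequalities]
{Chevet and Gordon inequalities for \\ intrinsically free Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral edges of a Gaussian matrix are given to leading order by free
probability as soon as a covariance parameter $\nu$ is smaller than the
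matrix standard deviation $\sigma$ by a polylogarithmic factor. We show that
a hypothesis of the same form governs nonspectral optimization problems. For
centered real Gaussian matrices with otherwise arbitrary covariance, we prove
one-sided comparison inequalities of Chevet and Gordon type, with constant
one, on arbitrary subsets of the ball. They replace the matrix by Gaussian
vectors at a cost $\sigma(\nu/\sigma)^c$ times a power of the logarithm of
the dimension. On spheres they reproduce the variational formulas of Lehner
and of Parmaks\i z and van Handel. For independent entries with any variance
profile, we obtain an explicit min-max theorem that is two-sided for
convex-concave problems.
\end{abstract}

\maketitle

\section{Introduction}

Consider a real $d\times m$ matrix $X=\sum_i g_ia_i$, where the $g_i$ are
independent standard Gaussians and the $a_i$ are arbitrary. Put $n=d+m$ and
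\begin{gather*}
 \Phi(M)=\E[XMX^*],\qquad \Psi(M)=\E[X^*MX],\\
 \sigma(X)^2=\max\{\|\Phi(\id)\|,\|\Psi(\id)\|\},\qquad
 \nu(X)^2=\sup_{\|M\|_2\le 1}\E[(\tr XM^*)^2].
\end{gather*}
Here $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ are the operator,
Hilbert--Schmidt and trace norms. The matrix is called \emph{intrinsically
free} when $\nu(X)/\sigma(X)$ is smaller than a suitable negative power of
$\log n$. This allows strong inhomogeneity and dependence, and as few as
polylogarithmically many nonzero entries per row. In this regime the singular
values of $X$ follow those of $X_{\rm free}=\sum_i a_i\otimes s_i$, where the
$s_i$ are free semicircular variables \cite{BBV,BCSV}. The edges of the free
model are known.

\begin{thm}[Lehner \cite{Leh}; Parmaks\i z and van Handel \cite{PvH}]
\label{thm:free}
For every real symmetric $d\times d$ matrix $b$,
\[
 \lambda_{\min}(X_{\rm free}X_{\rm free}^*+b)=
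 \sup_{z<0}\lambda_{\min}\big(b+z^{-1}+\Phi((\id-\Psi(z))^{-1})\big).
\]
If $X$ is symmetric, then
$\lambda_{\max}(X_{\rm free}+b)=\inf_{z>0}\lambda_{\max}(b+z^{-1}+\Phi(z))$.
\end{thm}

One may take $z$ real, as both extrema are approached along values of the
matrix Cauchy transform, which are real for real coefficients.

For i.i.d.\ entries these edges also follow from the comparison inequalities
of Chevet \cite{Che} and Gordon \cite{Gor}, which replace $\ip{u}{Xv}$ by
$|v|\ip{g}{u}+|u|\ip{h}{v}$ for standard Gaussian vectors $g,h$. That method
proves much more, because $u$ and $v$ may range over any sets and any
deterministic function may be added. For this reason it is a basic tool in
convex geometry, compressed sensing and statistics. The theory of intrinsic
freeness has the opposite virtue. It allows any covariance, but its proofs use
moments and resolvents, and its conclusions concern the spectrum.

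This paper combines the two kinds of generality. We prove that comparison
inequalities with constant one hold for all intrinsically free matrices and
all sets. The formulas of Theorem~\ref{thm:free} are what these inequalities
become on the sphere.

\subsection{Main results}

Throughout, $C$ denotes universal constants, $n\ge2$, and $g,g_1,g_2,\ldots$
are independent standard Gaussian vectors. Index sets are nonempty.

Let $H\ne0$ be a centered Gaussian real symmetric $n\times n$ matrix, and let
$B=\{x\in\R^n:|x|\le2\}$. The gradient of $\frac12\ip{x}{Hx}$ is the Gaussian
vector $Hx$, with covariance
\[
 \Gamma(x)=\eta(xx^*),\qquad \eta(M):=\E[HMH].
\]
We will replace it by a vector that has nearly the same law, but whose
dependence on $x$ has negligible complexity.

\begin{defn}
\label{def:lin}
A family $(A_x)_{x\in B}$ of $n\times N$ matrices, $N\le n^3$, is an
\emph{$\varepsilon$-linearization} of $H$ if
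\begin{enumerate}
\item[(a)] $\|A_xA_x^*-\Gamma(x)\|_1\le\varepsilon\,\sigma(H)^2$ for all
$x\in B$;
\item[(b)] for every $k\ge1$, the set $\{A_x\}$ is covered by at most $e^k$
operator norm balls of radius $\sigma(H)\sqrt{\varepsilon/k}$.
\end{enumerate}
\end{defn}

Property (b) ensures that quadratic statistics of $A_xg$ stay close to their
means even when $x$ is chosen after seeing $g$ (Lemma~\ref{lem:kmr}). The
gradient $Hx$ itself has no such property. If the entries
$H_{ij}\sim N(0,s_{ij})$ are independent up to symmetry, one can take the
diagonal matrices $(A_x)_{ii}=(\sum_js_{ij}x_j^2)^{1/2}$
(Lemma~\ref{lem:example}).

\begin{thm}
\label{thm:max}
Suppose that $\nu=\nu(H)\le\sigma=\sigma(H)$.
\begin{enumerate}
\item[(i)] $H$ has an $\varepsilon$-linearization with
$\varepsilon=C(\nu/\sigma)^{2/3}(\log n)^{3/2}$.
\item[(ii)] Let $(A_x)$ be any $\varepsilon$-linearization with
$\nu/\sigma\le\varepsilon\le1$. Then for every $T\subseteq B$ and every
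bounded $\psi:T\to\R$,
\[
 \E\sup_{x\in T}\big\{\tfrac12\ip{x}{Hx}+\psi(x)\big\}\le
 \E\sup_{x\in T}\big\{\ip{x}{A_xg}+\psi(x)\big\}
 +C\sigma\varepsilon^{1/4}(\log n)^C.
\]
\end{enumerate}
\end{thm}

The error is thus at most $C\sigma(\nu/\sigma)^{1/6}(\log n)^C$ for an
intrinsically free matrix, uniformly in $T$ and $\psi$. To recover Lehner's
formula, take the unit sphere and $\psi(x)=\frac12\ip{x}{bx}$. For $z>0$ we
have $2\ip{x}{A_xg}\le\ip{x}{z^{-1}x}+\ip{A_xg}{zA_xg}$, and the last term is
uniformly close to $\ip{x}{\eta(z)x}$ by Lemma~\ref{lem:kmr}.

For a rectangular matrix $X$ we use the dilation
\[
 H=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\qquad
 \sigma(H)=\sigma(X),\qquad \nu(H)=\sqrt2\,\nu(X).
\]
As $\frac12\ip{x}{Hx}=\ip{u}{Xv}$ for $x=(u,v)$, Theorem~\ref{thm:max} is then
an inequality of Chevet type. To state the inequality of Gordon type, define
for $u\in\R^d$ and $\mathbf p=(p_1,\ldots,p_L)\in(\R^m)^L$ the pair of
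Gaussian vectors
\[
 (\xi_{u,\mathbf p},\zeta_{u,\mathbf p})=
 \frac1{\sqrt L}\sum_{l=1}^LA_{(u,p_l)}g_l\ \in\ \R^d\times\R^m .
\]
Their covariances are approximately $\Phi(\frac1L\sum_lp_lp_l^*)$ and
$\Psi(uu^*)$.

\begin{thm}
\label{thm:minmax}
Let $(A_x)$ be an $\varepsilon$-linearization of the dilation $H$ of $X$, with
$\nu(H)/\sigma(H)\le\varepsilon\le1$. Put $L=\lceil\varepsilon^{-1/3}\rceil$
and $\rho=C\varepsilon^{1/12}(\log n)^C$, and assume $\rho\le\frac12$. Let
$T,S$ be subsets of the unit balls of $\R^d,\R^m$, and let $S_\rho$ be the
closed $\rho$-neighborhood of the convex hull of $S$. Let $\psi$ be bounded on
$T\times S$, and let $\omega$ be convex and $\Lambda$-Lipschitz on $S_\rho$.
Then
\begin{multline*}
 \E\inf_{u\in T}\sup_{v\in S}\big\{\ip{u}{Xv}+\psi(u,v)\big\}
 +\rho\,(\sigma(X)+\Lambda)\ \ge\\
 \E\inf_{u\in T,\ \mathbf p\in S_\rho^L}\ \sup_{v\in S}
 \Big\{\ip{u}{\xi_{u,\mathbf p}}+\ip{\zeta_{u,\mathbf p}}{v}+\psi(u,v)
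 +\frac1L\sum_{l=1}^L\omega(p_l)-\omega(v)\Big\}.
\end{multline*}
\end{thm}

The function $\omega$ is at our disposal, and generalizes the variable $z$ of
Theorem~\ref{thm:free}. A quadratic choice extends the lower bound of
Parmaks\i z and van Handel to singular values restricted to an arbitrary set.

\begin{cor}
\label{cor:lower}
In the setting of Theorem~\ref{thm:minmax}, normalize $\sigma(X)=\frac12$ and
let $S$ be the unit ball. For every bounded $a:T\to\R$ and every real $z<0$,
\begin{multline*}
 \E\inf_{u\in T}\big\{|X^*u|^2+a(u)\big\}+C\rho(1+\|z\|)\ \ge\\
 \E\inf_{u,\mathbf p}\Big\{a(u)+\ip{u}{\Phi((\id-\Psi(z))^{-1})u}
 +2\ip{u}{\xi_{u,\mathbf p}}-\ip{\xi_{u,\mathbf p}}{z\xi_{u,\mathbf p}}\Big\}.
\end{multline*}
In particular, $\E\lambda_{\min}(XX^*+b)\ge
\lambda_{\min}(X_{\rm free}X_{\rm free}^*+b)-C\sqrt\rho$.
\end{cor}

The spectral consequences of Theorems~\ref{thm:max} and~\ref{thm:minmax} are
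known, with better errors and with matching bounds in the other direction
\cite{BBV,BCSV}. We mention them to show that on spheres the comparisons lose
nothing to leading order. On general sets both theorems are one-sided. We have
not optimized the exponents.

\subsection{Independent entries}

When the entries $X_{ij}\sim N(0,s_{ij})$ are independent, a separate argument
removes the variables $\mathbf p$ and yields a converse. Here
$\nu(X)^2=\max s_{ij}$, and $\sigma(X)^2$ is the largest row or column sum of
$(s_{ij})$. With independent standard Gaussian variables $g_i,h_j$, set
\[
 Y(u,v)=\sum_ig_iu_i\Big(\sum_js_{ij}v_j^2\Big)^{1/2}
 +\sum_jh_jv_j\Big(\sum_is_{ij}u_i^2\Big)^{1/2}.
\]

\begin{thm}
\label{thm:indep}
Let $X$ have independent centered Gaussian entries, let $T,S$ be compact
subsets of the unit balls, and let $\psi$ be continuous. Then
\[
 \E\min_{u\in T}\max_{v\in S}\{\ip{u}{Xv}+\psi(u,v)\}\ge
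 \E\min_{u\in T}\max_{v\in S}\{Y(u,v)+\psi(u,v)\}-\Delta,
\]
where $\Delta=C\sigma(X)^{3/4}\nu(X)^{1/4}(\log n)^{3/2}$. If $T,S$ are convex
and $\psi$ is convex-concave, the two expectations differ by at most $\Delta$.
\end{thm}

This extends the convex Gaussian min-max theorem \cite{TOH} to all variance
profiles, down to polylogarithmic sparsity.

\subsection{Earlier work}

Min-max theorems are known when the covariance is a sum of tensor products of
positive matrices \cite{ABG,MHA}. Their probability bounds lose a factor
exponential in the number of terms, while a regular profile of polylogarithmic
degree needs nearly $n$ terms. The case $X=G\otimes\id$ of matrix variables is
treated in \cite{MG1,MG2}; the former obtains an asymptotic inequality without
convexity by means of nested Gibbs measures. Comparison arguments have also
been used to reach Lehner's formulas for models $\sum_i a_i\otimes G_i$
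\cite{CY,Sto}. Our results need no product structure, and the dimension enters
only through its logarithm.

The symmetric version of the process $Y$ is due to van Handel \cite{vH}, who
used it to bound the operator norm. For independent entries,
Theorem~\ref{thm:max} is close to his argument; the min-max statements and the
dependent case are the new content. Two other ideas are borrowed. The covering
argument in \S\ref{sec:geom} uses a Gaussian shift as in Lata\l a \cite{Lat}.
The nested logarithmic moments in \S\ref{sec:anti} are those of Guerra
\cite{Gue}. What they establish there is a quantitative form of the symmetry
of overlaps, which Panchenko \cite{Pan} proved asymptotically for vector spin
glasses.

\subsection{Organization of this paper}

Standard tools are collected in \S\ref{sec:prelim}. Linearizations are
constructed in \S\ref{sec:lin}. In \S\ref{sec:geom} we show that the
hypothesis of the Sudakov--Fernique inequality fails only by an error of low
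complexity and an antisymmetric error. The latter is removed in
\S\ref{sec:anti}, which completes the proof of Theorem~\ref{thm:max}.
Theorem~\ref{thm:minmax} and Corollary~\ref{cor:lower} are deduced in
\S\ref{sec:minmax}, and Theorem~\ref{thm:indep} is proved in
\S\ref{sec:indep}.

\section{Preliminaries}
\label{sec:prelim}

We write $a\lesssim b$ if $a\le C(\log n)^Cb$, and $a=\tilde O(b)$ if
$|a|\lesssim b$. Unless stated otherwise, we normalize $\sigma=1$. As
$\sigma^2\le n\nu^2$, we have $n^{-1/2}\le\nu\le1$. For $x\in B$,
\[
 \|\Gamma(x)\|\le4\nu^2,\qquad \tr\Gamma(x)\le4 .
\]
For a Gaussian process $U$ we write $d_U(x,x')^2=\E(U_x-U_{x'})^2$.

\subsection{Gaussian series}

If the $a_i$ are $p\times q$ matrices and
$s^2=\max\{\|\sum a_ia_i^*\|,\|\sum a_i^*a_i\|\}$, then
\cite[Theorem~4.1.1]{Tro}
\begin{equation}
\label{eq:nck}
 \E\Big\|\sum g_ia_i\Big\|\le s\sqrt{2\log(p+q)},\qquad
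 \mathbf P\Big[\Big\|\sum g_ia_i\Big\|\ge r\Big]\le(p+q)e^{-r^2/2s^2}.
\end{equation}
A multilinear form $R$ on $\R^n$ becomes a matrix when its arguments are split
into two nonempty groups. Let $\tn{R}$ be the largest operator norm of these
\emph{flattenings}. If $g$ is inserted in one argument, the parameter $s$ of
any flattening of the resulting form is the norm of a flattening of $R$.
Therefore, for forms of order three or four,
\begin{equation}
\label{eq:tensor}
 \E\tn{R(g,\cdot,\ldots,\cdot)}\lesssim\tn{R}.
\end{equation}

\subsection{Partitions}

We use the Sudakov inequality and its dual \cite[\S3.3]{LT}.

\begin{lem}
\label{lem:sud}
Let $k\ge1$. A bounded subset $K$ of a Euclidean space has a partition into at
most $e^k$ sets of diameter at most $Ck^{-1/2}\E\sup_{y\in K}\ip{g}{y}$. If
$\alpha$ is a seminorm on $\R^n$, then $B$ has a partition into at most $e^k$
sets of $\alpha$-diameter at most $Ck^{-1/2}\E\alpha(g)$.
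\end{lem}

To \emph{refine a cell by $\alpha$} means to intersect it with the second
partition. For a fixed matrix $M$, refining by $|M\cdot|$, and also by
$||M|^{1/2}\cdot|$ when $M$ is symmetric, ensures that differences $\delta$ of
points in the same cell satisfy
\begin{equation}
\label{eq:refine}
 |M\delta|\le C\|M\|_2/\sqrt k,\qquad |\ip{\delta}{M\delta}|\le C\|M\|_1/k .
\end{equation}

\subsection{Uniform concentration}

For a set $\mathcal A$ of matrices, let $\gamma_2$ be Talagrand's functional
of $\mathcal A$ in the operator norm. By \cite[Theorem~3.1]{KMR},
\begin{equation}
\label{eq:kmr}
 \E\sup_{A\in\mathcal A}\big||Ag|^2-\|A\|_2^2\big|\le
 C\Big(\gamma_2+\sup_{\mathcal A}\|A\|_2\Big)
 \Big(\gamma_2+\sup_{\mathcal A}\|A\|\Big).
\end{equation}

\begin{lem}
\label{lem:kmr}
Let $(A_x)$ be an $\varepsilon$-linearization with $\nu\le\varepsilon\le1$,
let $1\le L\le2/\varepsilon$, and put $G=L^{-1/2}\sum_{l\le L}A_{x_l}g_l$. For
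every symmetric $M$,
\[
 \E\sup_{x_1,\ldots,x_L\in B}\Big|\ip{G}{MG}
 -\frac1L\sum_l\ip{x_l}{\eta(M)x_l}\Big|\lesssim\sqrt{L\varepsilon}\,\|M\| .
\]
\end{lem}

\begin{proof}
The matrices $A=L^{-1/2}[A_{x_1}\cdots A_{x_L}]$ satisfy
$\|A\|^2\le5\varepsilon$ and $\|A\|_2^2\le5$. They are covered by $e^{Lk}$
balls of radius $\sqrt{\varepsilon/k}$, and they lie in a space of dimension
at most $n^C$. Dudley's integral, with the volume bound at small scales, gives
$\gamma_2\lesssim\sqrt{L\varepsilon}$. Apply \eqref{eq:kmr} to
$M_\pm^{1/2}A$. By property (a), $\tr(MAA^*)$ is within $\varepsilon\|M\|$ of
the stated average.
\end{proof}

\section{Linearizations}
\label{sec:lin}

The map $\eta$ is self-adjoint on $\R^{n\times n}$ and commutes with
transposition. It thus has an orthonormal eigenbasis $(J_\alpha)$ in which
each matrix is symmetric or antisymmetric. Call the eigenvalues $\mu_\alpha$.
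The Cauchy--Schwarz inequality
\begin{equation}
\label{eq:cs}
 \Big\|\sum a_i\otimes b_i\Big\|^2\le
 \Big\|\sum a_ia_i^*\Big\|\,\Big\|\sum b_i^*b_i\Big\|
\end{equation}
shows that $|\mu_\alpha|\le1$. The covariance of $H$ is the form
\[
 Q(a,b,c,e)=\E[\ip{a}{Hb}\ip{c}{He}]
 =\sum_\alpha\mu_\alpha\ip{a}{J_\alpha c}\ip{b}{J_\alpha e}.
\]
Its flattening $(ab|ce)$ is positive semidefinite with norm $\nu^2$. Hence
$\|Q(a,\cdot,\cdot,\cdot)\|_2^2\le\nu^2\,\E|Ha|^2\le\nu^2|a|^2$, that is,
\begin{equation}
\label{eq:muJ}
 \sum_\alpha\mu_\alpha^2J_\alpha^*J_\alpha=
 \sum_\alpha\mu_\alpha^2J_\alpha J_\alpha^*\le\nu^2\id .
\end{equation}

\begin{lem}
\label{lem:hs}
For every $k\ge1$, there is a partition of $B$ into at most $e^k$ cells on
each of which $\|\Gamma(x)-\Gamma(x')\|_2\le C\nu\sqrt{(\log n)/k}$.
\end{lem}

\begin{proof}
For a standard Gaussian matrix $G$ we have
$\tr G\Gamma(x)=\ip{x}{\eta(G)x}$, and $\E\|\eta(G)\|\le C\nu\sqrt{\log n}$
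by \eqref{eq:nck} and \eqref{eq:muJ}. Apply Lemma~\ref{lem:sud} to
$\Gamma(B)$.
\end{proof}

Large eigenvalues of $\Gamma(x)$ can be read off from a coarse partition,
while small ones need a fine partition. We treat each scale separately.

\begin{proof}[Proof of Theorem~\ref{thm:max}(i)]
Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\pi_jx$ be a fixed
representative of the cell of $x$ in Lemma~\ref{lem:hs} with $k=2^j$. Put
$\lambda_j=4\nu^{2/3}2^{-j}$ and
$f_j(s)=\min(s,\lambda_j)-\min(s,\lambda_{j+1})$, and define
\[
 A_x=\big[\,f_0(\Gamma(\pi_0x))^{1/2}\ \cdots\ f_J(\Gamma(\pi_Jx))^{1/2}\,\big].
\]
The first $j$ blocks take at most $e^{2^j}$ values, and the remaining blocks
together have squared norm at most $\lambda_j$. This proves (b).

As $\|\Gamma(x)\|\le\lambda_0$, the sum $\sum_jf_j(\Gamma(x))$ differs from
$\Gamma(x)$ by at most $n\lambda_{J+1}\le2\nu^{2/3}$ in trace norm. Each
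$f_j(\Gamma(\cdot))$ has rank at most $4/\lambda_{j+1}$. Moreover $f_j$ is
$1$-Lipschitz, hence $1$-Lipschitz on symmetric matrices for $\|\cdot\|_2$.
Thus
\[
 \|f_j(\Gamma(x))-f_j(\Gamma(\pi_jx))\|_1\le
 \sqrt{8/\lambda_{j+1}}\,\|\Gamma(x)-\Gamma(\pi_jx)\|_2
 \le C\nu^{2/3}\sqrt{\log n}.
\]
Summing over $j$ proves (a).
\end{proof}

\begin{lem}
\label{lem:example}
If the entries $H_{ij}\sim N(0,s_{ij})$ are independent up to symmetry, the
diagonal matrices $(A_x)_{ii}=(\sum_js_{ij}x_j^2)^{1/2}$ form an
$\varepsilon$-linearization with $\varepsilon=C\nu(\log n)^{3/2}$.
\end{lem}

\begin{proof}
The matrix $\Gamma(x)-A_x^2$ has entries $s_{ij}x_ix_j1_{i\ne j}$. Its trace
norm is at most $\sum_i|x_i|(\sum_js_{ij}^2x_j^2)^{1/2}\le4\nu$. For (b), fix
$r\in\mathbb N$ and round each $x_j^2$ to a neighboring point
$q_j\in r^{-1}\mathbb Z$, independently and without bias. By the inequalities
of Markov and Hoeffding, some outcome satisfies $\sum_jq_j\le12$ and
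$\max_i|\sum_js_{ij}(x_j^2-q_j)|\le C\nu\sqrt{\log n}/r$. There are at most
$(n+1)^{12r}$ such $q$, which gives (b) for $k\ge12\log(n+1)$. For smaller $k$
use $\|A_x\|\le2\nu$.
\end{proof}

\section{The increments of a quadratic form}
\label{sec:geom}

For $x,x'\in B$ write $\delta=x-x'$ and $\bar x=(x+x')/2$. The process
$U_x=\frac12\ip{x}{Hx}$ has increments
\[
 d_U(x,x')^2=Q(\delta,\bar x,\delta,\bar x)=\ip{\delta}{\Gamma(\bar x)\delta}.
\]
We want to freeze the matrix $\Gamma(\bar x)$ on each of $e^{Ck}$ cells, with
an error much smaller than $1/k$. This cannot be done in operator norm, as the
example of the GOE shows, and an antisymmetric error term will remain.

Let $\mathcal L=\{\alpha:|\mu_\alpha|>\nu\}$, and define
\[
 \|M\|_{\mathcal L}^2=\sum_{\alpha\in\mathcal L}|\mu_\alpha|(\tr J_\alpha^*M)^2,
 \qquad
 \Omega(x,x')=\sum_{\alpha\in\mathcal L,\ J_\alpha^*=-J_\alpha}
 |\mu_\alpha|\ip{x}{J_\alpha x'}^2 .
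\]
We have
\begin{equation}
\label{eq:L}
 \sum_{\alpha\in\mathcal L}|\mu_\alpha|J_\alpha^*J_\alpha\le\nu\id,\qquad
 \|M\|_{\mathcal L}\le\frac{\|\eta(M)\|_2}{\sqrt\nu},\qquad
 \E\sup_{|y|\le1}\|gy^*\|_{\mathcal L}\lesssim1 .
\end{equation}
The first bound follows from \eqref{eq:muJ}, and the second is immediate. The
third is \eqref{eq:nck} for the matrix with rows
$|\mu_\alpha|^{1/2}g^*J_\alpha$, whose two variance parameters are at most $1$
and $\nu$.

\begin{prop}
\label{prop:geom}
For every $k\ge1$ there is a partition of $B$ into at most $e^{Ck}$ cells,
with a point $y\in B$ attached to each cell, such that all $x,x'$ in the cell
satisfy $\|\Gamma(x)-\Gamma(y)\|_2\lesssim\nu/\sqrt k$ and
\[
 d_U(x,x')^2\le\ip{\delta}{\Gamma(y)\delta}+\Omega(x,x')+\tilde O(\sqrt\nu/k).
\]
\end{prop}

We first remove from $Q$ its large part. Define
\begin{align*}
 P(a,b,c,e)&=\sum_{\alpha\in\mathcal L}\mu_\alpha
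 \ip{a}{J_\alpha c}\ip{b}{J_\alpha e},\\
 R(a,b,c,e)&=Q(a,b,c,e)-P(a,b,c,e)-P(a,b,e,c).
\end{align*}

\begin{lem}
\label{lem:R}
The form $R$ is invariant under $a\leftrightarrow b$, under
$c\leftrightarrow e$, and under $(a,b)\leftrightarrow(c,e)$. Moreover
$\tn{R}\le3\nu$.
\end{lem}

\begin{proof}
The symmetries follow from $P(a,b,c,e)=P(b,a,e,c)=P(c,e,a,b)$. By
\eqref{eq:muJ}, each flattening of $Q$ or $P$ that isolates one argument has
norm at most $\nu$. The flattenings $(ab|ce)$ and $(ae|cb)$ of $P$ have the
form $\sum_{\mathcal L}\pm\mu_\alpha J_\alpha\otimes J_\alpha$, so their norms
are at most $\nu$ by \eqref{eq:cs} and \eqref{eq:L}. Thus the flattening
$(ab|ce)$ of $R$ has norm at most $\nu^2+2\nu$. The flattening $(ac|be)$ of
$Q-P$ has norm at most $\nu$ by the choice of $\mathcal L$, so that of $R$ has
norm at most $2\nu$. The remaining one follows by symmetry.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
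We refine a partition a bounded number of times.

\emph{Step 1.} Lemmas~\ref{lem:sud}, \ref{lem:hs} and~\ref{lem:R}, with
\eqref{eq:tensor} and \eqref{eq:L}, give a partition such that for $x,x'$ in
one cell and $w=x-x'$,
\begin{equation}
\label{eq:step1}
 \tn{R(w,\cdot,\cdot,\cdot)}\lesssim\frac{\nu}{\sqrt k},\qquad
 \|ww^*\|_{\mathcal L}\lesssim\frac1{\sqrt k},\qquad
 \|\Gamma(x)-\Gamma(x')\|_2\lesssim\frac{\nu}{\sqrt k}.
\end{equation}
By symmetry, the first bound holds with $w$ in any argument. Fix a cell, let
$D$ be its set of differences, and fix a point $y$ in it. This point is
attached to all the subcells constructed below.

\emph{Step 2.} Let $M(w,w')$ be either of the matrices $R(w,w',\cdot,\cdot)$
and $R(w,\cdot,w',\cdot)$. Let $g'$ be an independent copy of $g$ and
$t=k^{-1/2}$. By \eqref{eq:tensor} and \eqref{eq:step1}, there is
$r\lesssim\nu/k$ such that for each $w\in D$ the event
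\[
 t\|M(w,g')\|+t\|M(g,w)\|+t^2\|M(g,g')\|\le r
\]
has probability at least $\frac12$. It is symmetric in $(g,g')$, and on it
$\|M(w+tg,w+tg')-M(w,w)\|\le r$. Translating a symmetric set by $h$ reduces
its Gaussian measure by at most the factor $e^{-|h|^2/2}$. As $|w|\le4$,
\[
 \mathbf P\big[\|t^2M(g,g')-M(w,w)\|\le r\big]\ge\tfrac12e^{-16k}.
\]
These events are disjoint for matrices $M(w,w)$ that are more than $2r$ apart.
We can therefore split the cell into at most $2e^{16k}$ pieces, on each of
which $M(x-y,x-y)$ is within $2r$ of a fixed matrix $M_0=M(w_0,w_0)$ with
$w_0\in D$. By \eqref{eq:step1}, $\|M_0\|_2\lesssim\nu/\sqrt k$. Refine each
piece as in \eqref{eq:refine}, and do all this for both choices of $M$. For
$x,x'$ in one of the new cells and $w=x-y$, we obtain
\begin{equation}
\label{eq:step2}
 |R(w,w,\cdot,\delta)|+|R(w,\cdot,w,\delta)|\lesssim\nu/k .
\end{equation}

\emph{Step 3.} Define a matrix $W\ge\id$ by
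\[
 |Wa|^2=|a|^2+k\nu^{-2}\big(\|R(a,y,\cdot,\cdot)\|_2^2
 +\|R(\cdot,y,\cdot,a)\|_2^2\big).
\]
Then $|Ww|\lesssim1$ for $w\in D$ by \eqref{eq:step1}. Consider the seminorm
$\alpha(b)=\|R(W^{-1}\cdot,y,b,W^{-1}\cdot)\|$. By the definition of $W$, the
Gaussian matrix obtained for $b=g$ has $s^2\le\nu^2/k$ in \eqref{eq:nck}, so
$\E\alpha(g)\lesssim\nu/\sqrt k$. Also $\E\|gy^*\|_{\mathcal L}^2\le4\nu$.
Refining by these two seminorms gives
\begin{equation}
\label{eq:step3}
 \sup_{w\in D}|R(\delta,y,\delta,w)|\lesssim\nu/k,\qquad
 \|\delta y^*\|_{\mathcal L}^2\lesssim\nu/k .
\end{equation}

\emph{Step 4.} Let $x,x'$ lie in one of the final cells, and put $w=x-y$,
$w'=x'-y$. Expanding $\delta=w-w'$ yields
\[
 R(\delta,\delta,\delta,\delta)=R(w,w,\delta,\delta)+R(w',w',\delta,\delta)
 -2R(w,w',w,\delta)+2R(w',w,w',\delta),
\]
which is $\tilde O(\nu/k)$ by \eqref{eq:step2}. By \eqref{eq:step2} and
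\eqref{eq:step3},
$R(\delta,x,\delta,x)=R(\delta,y,\delta,y)+\tilde O(\nu/k)$, and likewise for
$x'$. Since
\begin{equation}
\label{eq:mid}
 \bar x\bar x^*=\tfrac12(xx^*+x'x'^*)-\tfrac14\delta\delta^*,
\end{equation}
we conclude that
\begin{equation}
\label{eq:t1}
 R(\delta,\bar x,\delta,\bar x)-R(\delta,y,\delta,y)=\tilde O(\nu/k).
\end{equation}

By \eqref{eq:L} and \eqref{eq:step1}, the matrices $xx^*$, $x'x'^*$, $yy^*$
are within $\tilde O(\sqrt{\nu/k})$ of each other in $\|\cdot\|_{\mathcal L}$,
and $\|\delta\delta^*\|_{\mathcal L}\lesssim k^{-1/2}$. So \eqref{eq:mid} and
Cauchy--Schwarz give
\begin{equation}
\label{eq:t2}
 P(\delta,\bar x,\delta,\bar x)-P(\delta,y,\delta,y)
 =-\tfrac14P(\delta,\delta,\delta,\delta)+\tilde O(\sqrt\nu/k)
 \lesssim\sqrt\nu/k .
\end{equation}
The last step uses that
$2P(\delta,\delta,\delta,\delta)=\E\ip{\delta}{H\delta}^2
-R(\delta,\delta,\delta,\delta)$ is at least $-\tilde O(\nu/k)$.

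Finally, the symmetric part of $\delta\bar x^*$ is $\frac12(xx^*-x'x'^*)$, and
$\ip{\delta}{J\bar x}=\ip{x}{Jx'}$ for antisymmetric $J$. With
\eqref{eq:step3}, this gives
\begin{equation}
\label{eq:t3}
 P(\delta,\bar x,\bar x,\delta)-P(\delta,y,y,\delta)
 \le\|\delta\bar x^*\|_{\mathcal L}^2+\|\delta y^*\|_{\mathcal L}^2
 \le\Omega(x,x')+\tilde O(\nu/k).
\end{equation}
The left sides of \eqref{eq:t1}--\eqref{eq:t3} add up to
$d_U(x,x')^2-\ip{\delta}{\Gamma(y)\delta}$.
\end{proof}

\section{The antisymmetric error}
\label{sec:anti}

The term $\Omega$ cannot be made small on all pairs in a cell. We show instead
that it is small on the pairs that matter in a suitable interpolation. The
reason is the following inequality.

\begin{lem}
\label{lem:anti}
Let $F:\R^n\to\R$ be smooth with bounded first and second derivatives. Let
$\theta,s>0$ and $M=\nabla^2F+\frac\theta2\nabla F\,\nabla F^*$. For every
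antisymmetric matrix $K$, with all functions evaluated at
$h\sim N(0,s^2\id)$,
\[
 \E\big[e^{\theta F}\tr(K^*MKM)\big]\le
 s^{-2}\,\E\big[e^{\theta F}|K\nabla F|^2\big].
\]
\end{lem}

\begin{proof}
The vector field $V=e^{\theta F/2}K\nabla F$ has Jacobian
$DV=e^{\theta F/2}KM$. Integrating by parts twice gives
\[
 0\le\E\big[(\operatorname{div}V-s^{-2}\ip{h}{V})^2\big]
 =s^{-2}\,\E|V|^2+\E\tr[(DV)^2],
\]
and $\tr[(KM)^2]=-\tr(K^*MKM)$.
\end{proof}

\begin{prop}
\label{prop:sf}
Let $T\subseteq B$ with $\log|T|\le Cn\log n$. Let $U,V$ be centered Gaussian
processes on $T$ such that $d_U^2\le d_V^2+\Omega$. Then for every
$\psi:T\to\R$,
\[
 \E\max_T(U+\psi)\le\E\max_T(V+\psi)+\tilde O(\nu^{1/4}).
\]
\end{prop}

\begin{proof}
Put $\epsilon=\nu^{1/4}$, $\theta_j=2^j$ and $J=\lceil2\log_2n\rceil$. Apply
Lemma~\ref{lem:sud} with $k=\theta_j/\epsilon$ to the last seminorm in
\eqref{eq:L}. This gives maps $\pi_j:T\to B$ that take at most
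$e^{\theta_j/\epsilon}$ values and satisfy
\begin{equation}
\label{eq:pi}
 \Omega(x,x')\le2\,\Omega(\pi_jx,\pi_jx')+\tilde O(\epsilon/\theta_j).
\end{equation}
Let $h_j\sim N(0,s_j^2\id)$ with $s_j^2=\epsilon^3/\theta_j$, and put
$W_j(x)=\ip{h_j}{\pi_jx}$. For $f\in\R^T$ and $0\le j\le J$, define
\[
 F_{J+1}(f)=\frac1{\theta_{J+1}}\log\sum_{x\in T}e^{\theta_{J+1}f(x)},\qquad
 F_j(f)=\frac1{\theta_j}\log\E\,e^{\theta_jF_{j+1}(f+W_j)} .
\]
Jensen's inequality gives $F_0(f)\ge\max f$. On the other hand, Gaussian
concentration gives
\[
 F_j(f)-F_{j+1}(f)\le\frac1{\theta_j}\log\E e^{\theta_j\max W_j}
 \le2s_j\sqrt{2\theta_j/\epsilon}+2\theta_js_j^2\le C\epsilon .
\]
Hence $F_0(f)\le\max f+\tilde O(\epsilon)$, and it suffices to compare the
expectations of $F_0$.

The gradient $p_j=\nabla F_j$ is a probability vector on $T$. Let $\E_j$
denote expectation over $h_j$ with density proportional to
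$e^{\theta_jF_{j+1}(f+W_j)}$. Under $\E_j$, quantities with index $j+1$ are
evaluated at $f+W_j$. Write $\Sigma(p)=\operatorname{diag}(p)-pp^*$. Then
$p_j=\E_jp_{j+1}$ and
\[
 \nabla^2F_j=\E_j\nabla^2F_{j+1}
 +\theta_j\big(\Sigma(p_j)-\E_j\Sigma(p_{j+1})\big).
\]
Since $\nabla^2F_{J+1}=\theta_{J+1}\Sigma(p_{J+1})$, downward induction shows
that
\begin{equation}
\label{eq:hess}
 \nabla^2F_j\ge\theta_j\Sigma(p_j),\qquad
 \nabla^2F_0=\Sigma(p_0)+\sum_{j=0}^J\theta_j\,\E_0\cdots\E_j\Sigma(p_{j+1}).
\end{equation}

Write $\Omega[p]=\sum_{x,x'}p(x)p(x')\Omega(x,x')$. We claim that for every $f$,
\begin{equation}
\label{eq:claim}
 \theta_j\,\E_j\Omega[p_{j+1}]\lesssim\epsilon .
\end{equation}
To see this, regard $F=F_{j+1}(f+W_j)$ as a function of $h_j$. Its gradient is
the mean of $\pi_jx$ under $p=p_{j+1}$. By \eqref{eq:hess}, its Hessian
dominates $\theta_{j+1}$ times the covariance of $\pi_jx$. The matrix $M$ of
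Lemma~\ref{lem:anti} with $\theta=\theta_j$ therefore dominates
$\frac12\theta_j\sum_xp(x)(\pi_jx)(\pi_jx)^*$, and so
\[
 \tr(K^*MKM)\ge\frac{\theta_j^2}4\sum_{x,x'}p(x)p(x')\ip{\pi_jx}{K\pi_jx'}^2 .
\]
Apply the lemma to each $K=|\mu_\alpha|^{1/2}J_\alpha$ that occurs in
$\Omega$, and add up. By \eqref{eq:L} and $|\nabla F|\le2$,
\[
 \theta_j\,\E_j\sum_{x,x'}p(x)p(x')\,\Omega(\pi_jx,\pi_jx')
 \le\frac{16\nu}{\theta_js_j^2}=16\epsilon .
\]
Together with \eqref{eq:pi}, this proves \eqref{eq:claim}.

Now take $U,V$ independent, with covariance matrices $K_U,K_V$. Observe that
$\tr\Sigma(p)K_U=\frac12\sum_{x,x'}p(x)p(x')d_U(x,x')^2$. Gaussian
interpolation, \eqref{eq:hess}, \eqref{eq:claim} and $\Omega\le16\nu$ yield
\begin{align*}
 \frac d{dt}\E F_0(\sqrt t\,U+\sqrt{1-t}\,V+\psi)
 &=\frac12\E\tr\big[\nabla^2F_0\,(K_U-K_V)\big]\\
 &\le\frac14\E\Big[\Omega[p_0]
 +\sum_{j=0}^J\theta_j\E_0\cdots\E_j\Omega[p_{j+1}]\Big]\lesssim\epsilon .
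\end{align*}
Integrate over $t\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}(ii)]
Split $B$ into $(Cn)^n$ sets of diameter at most $1/n$. In each set that meets
$T$, keep one point of $T$ at which $\psi$ is within $1/n$ of its supremum
there. This changes the left side by $\tilde O(1/n)$ and cannot increase the
right side. So we may assume $\log|T|\le Cn\log n$.

Let $U_x=\frac12\ip{x}{Hx}$ and $Y_x=\ip{x}{A_xg}$, and fix $k\ge1$. Intersect
the partition of Proposition~\ref{prop:geom} with one given by property (b).
In each resulting cell, fix a point $x_1$ and put $A=A_{x_1}$. Then
$\|A_x-A\|\le2\sqrt{\varepsilon/k}$ on the cell, and $\|A\|_2^2\le5$. In the
decomposition
\[
 \Gamma(y)-AA^*=(\Gamma(y)-\Gamma(x_1))+(\Gamma(x_1)-AA^*),
\]
the first term has Hilbert--Schmidt norm $\tilde O(\nu/\sqrt k)$ and the
second has trace norm at most $\varepsilon$. Refine as in \eqref{eq:refine}
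for these two matrices and for $A^*$. On each new cell,
\[
 \ip{\delta}{\Gamma(y)\delta}\le|A^*\delta|^2+\tilde O(\varepsilon/k),\qquad
 |A^*\delta|\le C/\sqrt k .
\]
Moreover $d_Y(x,x')=|A_x^*x-A_{x'}^*x'|\ge|A^*\delta|-8\sqrt{\varepsilon/k}$,
so that $|A^*\delta|^2\le d_Y^2+C\sqrt\varepsilon/k$.

We have found a number $a\lesssim\sqrt\varepsilon$ and, for each $k=2^j$, a
partition $\mathcal P_j$ of $T$ into at most $e^{C2^j}$ cells on which
\[
 d_U^2-d_Y^2-\Omega\le a2^{-j}.
\]
We may assume that $d_U^2\le a$ everywhere, as $d_U^2\le C\nu^2$. For some
$J\le C\log n$ we may take $\mathcal P_J$ to consist of singletons. Attach an
independent standard Gaussian $\gamma_{j,\mathcal C}$ to each
$\mathcal C\in\mathcal P_j$, and define
\[
 W_x=\sum_{j=0}^J\sqrt{a2^{-j}}\,\gamma_{j,\mathcal P_j(x)} .
\]
Then $\E\max|W|\le C(J+1)\sqrt a\lesssim\varepsilon^{1/4}$. If $j$ is the
first index at which $x\ne x'$ are separated, then
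$d_W^2\ge2a2^{-j}\ge d_U^2-d_Y^2-\Omega$. Apply Proposition~\ref{prop:sf} with
$V=Y+W$.
\end{proof}

\section{The min-max inequality}
\label{sec:minmax}

Theorem~\ref{thm:minmax} will follow from repeated use of
Theorem~\ref{thm:max}. We split $X$ into $L$ independent pieces and replace
them one at a time. The inner maximum is convex in each piece, but becomes
concave once a quadratic term is subtracted. It is then an infimum of affine
functions, to which Theorem~\ref{thm:max} applies. The subtracted terms add up
to a nearly deterministic quantity.

Let $\bar S$ be the closed convex hull of $S$. We may replace $S$ by $\bar S$
and $\psi(u,\cdot)$ by its upper semicontinuous concave envelope, since this
preserves the left side of Theorem~\ref{thm:minmax} and cannot decrease the
right side. Put $t=L^{-1/2}$ and $\lambda=\sqrt t$. For a bounded upper
semicontinuous concave function $\varphi$ on $\bar S$, define
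\[
 \mathcal F[\varphi](w)=\max_{v\in\bar S}
 \Big\{\ip{w}{v}+\varphi(v)-\frac\lambda2|v|^2\Big\}-\frac{|w|^2}{2\lambda}.
\]
Write $A_{(u,p)}g=(\xi_{u,p},\zeta_{u,p})$.

\begin{lem}
\label{lem:step}
Let $(u_i)$ be any family in $T$, and let $(\varphi_i)$ be a uniformly bounded
family of functions as above. Then
\begin{multline*}
 \E\inf_i\mathcal F[\varphi_i](tX^*u_i)
 +\tilde O\big(t\varepsilon^{1/4}+t^2\lambda\Lambda\big)\ \ge\\
 \E\inf_{i,\ p\in S_\rho}\Big\{\mathcal F[\varphi_i-t^2\omega](t\zeta_{u_i,p})
 +t\ip{u_i}{\xi_{u_i,p}}+t^2\omega(p)\Big\}.
\end{multline*}
\end{lem}

\begin{proof}
Let $f_i=\mathcal F[\varphi_i-t^2\omega]$, and let $v_i(w)$ be the maximizer
in its definition. Strong concavity in $v$ gives
\[
 f_i(w')\le f_i(w)+\ip{w'-w}{v_i(w)-w/\lambda}\qquad\text{for all }w,w'.
\]
Put $c_i(p)=\sup_w\{f_i(w)-\ip{w}{p}\}$. Then
\begin{equation}
\label{eq:dual}
 f_i(w)\le c_i(p)+\ip{w}{p},\qquad
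 \text{with equality for }p=v_i(w)-w/\lambda .
\end{equation}
Let $r=C\sqrt{\log n}$. The constants in $\rho$ are chosen so that
$r\lambda\le\rho$. If $|w|\le tr$, the point $p$ in \eqref{eq:dual} is within
$r\lambda$ of $v_i(w)$, and thus lies in $S_\rho$. As
$\mathcal F[\varphi_i](w)\ge f_i(w)+t^2\omega(v_i(w))$, we get
\[
 \mathcal F[\varphi_i](w)\ge
 \inf_{p\in S_\rho}\big\{c_i(p)+t^2\omega(p)+\ip{w}{p}\big\}
 -t^2r\lambda\Lambda .
\]
For arbitrary $w$, the choice $p=v_i(0)$ gives the same bound with the
additional loss $2|w|+|w|^2/2\lambda$. Take $w=tX^*u_i$. The additional loss
is needed only when $\|X\|>r$, so by \eqref{eq:nck} it contributes at most
$t/n$ in expectation.

Now $\ip{w}{p}=\frac t2\ip{x}{Hx}$ for $x=(u_i,p)\in B$. As $H$ and $g$ are
symmetric in law, Theorem~\ref{thm:max}(ii) holds for infima with the
inequality reversed. (If several indices give the same $x$, first take the
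infimum of the deterministic term over them.) It replaces $\ip{w}{p}$ by
$t\ip{u_i}{\xi_{u_i,p}}+\ip{t\zeta_{u_i,p}}{p}$ at the cost
$\tilde O(t\varepsilon^{1/4})$. Conclude using the inequality in
\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
Let $X_1,\ldots,X_L$ be independent copies of $X$, and write
$A_{(u,p_s)}g_s=(\xi_s,\zeta_s)$. For $0\le l\le L$, put $w_s=\zeta_s$ when
$s\le l$ and $w_s=X_s^*u$ when $s>l$, and define
\begin{multline*}
 V_l=\E\inf_{u\in T,\ p_1,\ldots,p_l\in S_\rho}\bigg\{
 \max_{v\in\bar S}\Big[t\sum_{s=1}^L\ip{w_s}{v}+\psi(u,v)-lt^2\omega(v)
 -\frac\lambda2|v|^2\Big]\\
 +\sum_{s=1}^l\big(t\ip{u}{\xi_s}+t^2\omega(p_s)\big)
 +\frac1{2\lambda}\Big(\ip{u}{\Phi(\id)u}-t^2\sum_{s=1}^L|w_s|^2\Big)\bigg\}.
\end{multline*}
Condition on $g_1,\ldots,g_{l-1}$ and $X_{l+1},\ldots,X_L$. The expression in
$V_{l-1}$ then has the form $\mathcal F[\varphi_i](tX_l^*u_i)$ with
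$i=(u,p_1,\ldots,p_{l-1})$, and the right side of Lemma~\ref{lem:step} is the
expression in $V_l$. Summing over $l$ gives
\[
 V_0\ge V_L-\tilde O\big(\varepsilon^{1/4}/t+\lambda\Lambda\big).
\]

Symmetrization and \eqref{eq:nck} show that
$\E\|t^2\sum_sX_sX_s^*-\Phi(\id)\|\lesssim t$. Since $t\sum_sX_s$ has the law
of $X$, the number $V_0$ exceeds the first expectation in the theorem by at
most $\tilde O(t/\lambda)$. By Lemma~\ref{lem:kmr},
\[
 \E\sup_{u,p}\big||\zeta_{u,p}|^2-\ip{u}{\Phi(\id)u}\big|
 \lesssim\sqrt\varepsilon .
\]
So $V_L$ is at least the second expectation in the theorem minus
$\tilde O(\lambda+\sqrt\varepsilon/\lambda)$. As $t$ is of order
$\varepsilon^{1/6}$, the errors add up to
$\tilde O(\varepsilon^{1/12}(1+\Lambda))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Here $\sigma(X)=\frac12$. Apply Theorem~\ref{thm:minmax} with
\[
 \psi(u,v)=\tfrac12a(u)-\tfrac12|v|^2,\qquad
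 \omega(v)=-\tfrac12\ip{v}{\Psi(z)v},
\]
so that $\Lambda\le\|z\|$. The left side of the theorem is at most half the
left side of the corollary. Put $M=(\id-\Psi(z))^{-1}\le\id$, and write
$\xi,\zeta$ for $\xi_{u,\mathbf p},\zeta_{u,\mathbf p}$. Choosing $v=M\zeta$
if $|\zeta|\le1$ and $v=0$ otherwise gives
\[
 \sup_{|v|\le1}\big\{2\ip{\zeta}{v}-\ip{v}{M^{-1}v}\big\}\ge
 \ip{\zeta}{M\zeta}-2\big(|\zeta|^2-\tfrac14\big)_+ .
\]
By Lemma~\ref{lem:kmr}, the following hold uniformly in $u,\mathbf p$, up to
errors of expected size $\tilde O(\varepsilon^{1/3}(1+\|z\|))$:
\[
 |\zeta|^2\le\tfrac14,\qquad
 \ip{\zeta}{M\zeta}=\ip{u}{\Phi(M)u},\qquad
 \frac2L\sum_l\omega(p_l)=-\ip{\xi}{z\xi}.
\]
This proves the first assertion.

For the second, take the unit sphere and $a(u)=\ip{u}{bu}$, and note that
$2\ip{u}{\xi}-\ip{\xi}{z\xi}\ge\ip{u}{z^{-1}u}$. We obtain the expression of
Theorem~\ref{thm:free}, with error $C\rho(1+\|z\|)$. Replacing $z$ by
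$(z^{-1}-\sqrt\rho\,\id)^{-1}$ makes $\|z\|\le\rho^{-1/2}$, increases $M$, and
decreases $z^{-1}$ by $\sqrt\rho$. Now take the supremum over $z$.
\end{proof}

\section{Independent entries}
\label{sec:indep}

It remains to prove Theorem~\ref{thm:indep}. We use Gordon's theorem
\cite[Theorem~1.1]{Gor} in the following form. Let $\mathcal X,\mathcal Y$ be
centered Gaussian processes on a finite set $T\times S$. Suppose that their
covariances at $(u,v),(u',v')$ satisfy $K_{\mathcal X}\ge K_{\mathcal Y}$,
with equality whenever $u=u'$. Then $\min_u\max_v(\mathcal X+\psi)$
stochastically dominates $\min_u\max_v(\mathcal Y+\psi)$.

Normalize $\sigma(X)=1$, and write $\nu=\nu(X)$ and
\[
 q_i=u_i^2,\qquad a_i=\Big(\sum_js_{ij}v_j^2\Big)^{1/2},\qquad
 b_j=\Big(\sum_is_{ij}u_i^2\Big)^{1/2}.
\]
Primes denote the same quantities at $(u',v')$. Let $K_X$ be the covariance of
$\ip{u}{Xv}$.

\begin{lem}
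\label{lem:kernel}
We have $K_X-K_Y+\frac12\sum_i(q_i+q_i')a_ia_i'\ge0$, with equality if $u=u'$.
\end{lem}

\begin{proof}
With $e_i=\frac12(u_i-u_i')^2$, the left side equals
\[
 \sum_ie_i\Big(a_ia_i'-\sum_js_{ij}v_jv_j'\Big)
 +\frac12\sum_jv_jv_j'(b_j-b_j')^2 .
\]
This vanishes if $u=u'$. As $a_ia_i'\ge\sum_js_{ij}|v_jv_j'|$ and
$\sum_is_{ij}e_i\ge\frac12(b_j-b_j')^2$, it is at least
$\frac12\sum_j|v_jv_j'|(b_j-b_j')^2$.
\end{proof}

For i.i.d.\ entries, Gordon accounts for the extra term by adding one scalar
Gaussian. We will approximate it by a difference of two covariances of small
processes.

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
By approximation, it suffices to prove the inequality for finite $T,S$. For
$a\in[0,1]$ and integers $l\le0$, put $a^{(l)}=a\,(1-|\log_2a-l|)_+$, so that
$a=\sum_la^{(l)}$ and $a^{(l)}\le2^{l+1}$. Choose an integer $r\ge0$ with
$\nu^{-1/2}\le2^r\le2\nu^{-1/2}$. Let $c_j$ equal $2$ for $j<-r$, $1$ for
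$|j|\le r$, and $0$ for $j>r$. Then
$\phi(a,a')=\sum_{j,l}c_{j-l}\,a^{(j)}a'^{(l)}$ satisfies
\begin{equation}
\label{eq:phi}
 \phi(a,a')+\phi(a',a)=2aa',\qquad
 |\phi(a,a')-aa'|\le2^{2-r}(a^2+a'^2).
\end{equation}
With $w_l=\max(2^l,1/n)$, define vectors $P(u,v)$ and $Q(v)$ by
\[
 P_{il}=\frac{q_i}{w_l}\sum_jc_{j-l}\,a_i^{(j)},\qquad Q_{il}=w_l\,a_i^{(l)} .
\]
Since $\ip{P}{Q'}=\sum_iq_i\phi(a_i,a_i')$ and $\sum_ia_i^2\le1$, it follows
from \eqref{eq:phi} that
\begin{equation}
\label{eq:N}
 \Big|\tfrac12\big(\ip{P}{Q'}+\ip{P'}{Q}\big)
 -\tfrac12\sum_i(q_i+q_i')a_ia_i'\Big|\le2^{2-r}\|q-q'\|_\infty .
\end{equation}

Let $(\gamma_{il})$ be independent standard Gaussians. We have
$|P_{il}|\le2^{r+3}q_i\min(1,n2^l)$, so
$\E\sup|\ip{\gamma}{P}|\le C2^r(\log n)^{3/2}$. If $2^l\ge1/n$, then $Q_{il}$
is a $C$-Lipschitz function of $a_i^2$ that vanishes at zero. The Gaussian
contraction principle \cite[Corollary~3.17]{LT} then gives
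\[
 \E\sup_v\Big|\sum_i\gamma_{il}Q_{il}\Big|\le
 C\,\E\max_j\Big|\sum_i\gamma_{il}s_{ij}\Big|\le C\nu\sqrt{\log n}.
\]
The terms with $2^l<1/n$ contribute at most $C/n$ in total. Hence
$\E\sup|\ip{\gamma}{Q}|\le C\nu(\log n)^{3/2}$. Put
$Z_\pm=\frac12\ip{\gamma}{\nu^{3/4}P\pm\nu^{-3/4}Q}$. Then
\[
 \E\sup|Z_\pm|\le C\nu^{1/4}(\log n)^{3/2},\qquad
 K_{Z_+}-K_{Z_-}=\tfrac12\big(\ip{P}{Q'}+\ip{P'}{Q}\big).
\]

To absorb the right side of \eqref{eq:N}, let
$W_u=\sum_{j\ge0}2^{-j/2}\gamma'_{j,\lfloor2^jq\rfloor}$. Here the integer
part is taken coordinatewise, and the $\gamma'$ are new independent standard
Gaussians. This process has variance $2$ and satisfies
$d_W^2\ge\|q-q'\|_\infty$. The vector $\lfloor2^jq\rfloor$ takes at most
$\min\{(d+1)^{2^j},(2^j+1)^d\}$ values, so $\E\sup|W|\le C(\log n)^{3/2}$.

Let $\kappa^2=2^{3-r}$ and $\gamma_0\sim N(0,2)$, and consider the sums of
independent terms
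\[
 \mathcal X=\ip{u}{Xv}+Z_++\kappa\gamma_0,\qquad
 \mathcal Y=Y+Z_-+\kappa W .
\]
By Lemma~\ref{lem:kernel} and \eqref{eq:N},
\[
 K_{\mathcal X}-K_{\mathcal Y}\ge
 -2^{2-r}\|q-q'\|_\infty+\tfrac12\kappa^2d_W^2\ge0,
\]
with equality throughout if $u=u'$. Apply Gordon's theorem, take expectations,
and remove the added terms. This proves the first assertion.

In the convex case, the minimum and maximum on the left side commute. Applying
the first assertion to $-X^*$ and $-\psi$, with the roles of $T$ and $S$
exchanged, yields
\[
 \E\min_u\max_v\{\ip{u}{Xv}+\psi\}\le\E\max_v\min_u\{Y+\psi\}+\Delta
 \le\E\min_u\max_v\{Y+\psi\}+\Delta .\qedhere
\]
\end{proof}

\end{document}
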